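\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Definition]{defi}
\newcommand{\alg}{\textsf{AdComB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\reg}{\mathrm{reg}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Regret Bounds for Online Joint Bid/Daily Budget Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nuara, Trov\`o, Gatti, and Restelli proposed four Gaussian Process bandit algorithms that set the bids and daily budgets of advertising campaigns, and stated a high-probability regret bound of order $\tilde O(\sqrt T)$ for each of them.
We derive this rate for all four algorithms from one deterministic inequality.
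For the two algorithms based on upper confidence bounds, we obtain the original bounds with their constants, apart from an initial cost that vanishes under the zero-mean prior and cannot be omitted in general.
For the two Thompson Sampling algorithms, we obtain the original order at every fixed confidence level, and we show that the logarithmic dependence on the confidence level originally claimed is false.
If the posterior is sampled independently at each input, rather than jointly, our constant is exponential in the number of campaigns.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In pay-per-click advertising, an advertiser decides every day how much to bid in each campaign and how to divide a budget among the campaigns.
Neither the number of clicks that a decision will produce nor the value of a click is known in advance, so both must be learned while the money is being spent.

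Nuara \emph{et al.}~\cite{nuara} model this task as a combinatorial semi-bandit and estimate the clicks by Gaussian Processes (GPs).
Their algorithm, \alg{}, uses an unfactorized (\textsf{U}) or a factorized (\textsf{F}) click model, and explores by upper confidence bounds (\textsf{UCB}) or by Thompson Sampling (\textsf{TS}).
Their main result, Theorems~1--4, bounds the regret of the four versions by $\tilde O(\sqrt{TN\Gamma_T})$, where $T$ is the horizon, $N$ is the number of campaigns, and $\Gamma_T$ is a sum of information gains.\footnote{Theorem numbers and all our comments refer to the arXiv version of March 2020.}
In the present paper, we give a short, self-contained proof of this result and correct the statements where they fail.

\subsection{Previous Results on Combinatorial GP Bandits}

Srinivas \emph{et al.}~\cite{srinivas} introduce the analysis of GP bandits through a confidence event, the Cauchy--Schwarz inequality, and the information gain.
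Accabi \emph{et al.}~\cite{accabi} bring it to the combinatorial setting of~\cite{chen}.
Russo and Van Roy~\cite{russo} and Osband \emph{et al.}~\cite{osband} relate posterior sampling to optimism by isolating a regret term with zero mean.
We use these ideas, and we prove what we need of them.

Two features separate the problem in~\cite{nuara} from these works: the revenue is a product of two unknowns, and the factorized number of clicks is a minimum of two unknowns.
The four proofs in~\cite{nuara} expand the products anew for each algorithm and treat the minimum by two analyses of four cases each.
They also replace the posterior variance at the pulled arm by the largest variance over all the arms, and then bound the resulting sum by the information gain.
This step is not valid, since an arm that is never pulled can keep a constant variance.

The later analyses we know of concern different problems.
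In~\cite{castiglioni} the value per click is known, and in~\cite{gangopadhyay} it is absent.
Sandberg \emph{et al.}~\cite{sandberg} bound the expected regret for rewards that are sums of GP values.
Nonlinear rewards are allowed in~\cite{nika,wang}, but under a global Lipschitz condition, which a product of two Gaussian variables does not satisfy.
Finally, Takeno and Iwazaki~\cite{takeno} show that Thompson Sampling with a single GP admits no sublinear regret bound that is logarithmic in the inverse failure probability.

\subsection{Original Contributions}

Our proof rests on one inequality (Lemma~\ref{lem:day}), valid for any estimates given to the optimizer.
It first replaces the true values per click by the estimated ones, which is cheap because these values are observed whatever arm is pulled.
What remains is the estimation error at the pulled arms and the difference between two optimal values with the same weights.
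This difference is nonpositive on the confidence event for \textsf{UCB}, and it has zero mean under posterior sampling.
The two click models are treated together, since a minimum is $1$-Lipschitz in the maximum norm.
Thus, the eight cases disappear, and no variance at an unpulled arm has to be summed.

The \textsf{UCB} bounds keep the constants stated in~\cite{nuara}.
We depart from the original statements in two ways, and we prove that both changes are necessary.
With a nonzero prior mean, the \textsf{UCB} bounds need an additive term that does not grow with $T$.
The \textsf{TS} bounds need a polynomial dependence on the inverse failure probability, as we show by adapting the example in~\cite{takeno}.

One limitation remains.
The formulas in~\cite{nuara} give only the marginal laws of the \textsf{TS} samples.
For a joint draw from the posterior, we obtain the stated order in $T$, $N$, and $\Gamma_T$.
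For independent draws at the single inputs, we obtain it only for fixed $N$.

\subsection{Structure of the Paper}

Section~\ref{sec:problem} recalls the problem and the algorithms.
Section~\ref{sec:analysis} states the bounds and compares them with the original ones.
Section~\ref{sec:conclusions} lists two open questions, and \ref{app:proofs} contains all the proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Optimization Problem Formulation}

Let $X,Y\subset[0,\infty)$ be finite sets of bids and daily budgets.
An \emph{arm} is a pair $a=(x,y)$ in $\mathcal D:=X\times Y$, and $M:=|\mathcal D|$.
On day $t$, the advertiser chooses a \emph{superarm} $(a_1,\dots,a_N)$, with one arm per campaign, from a given nonempty set $\mathcal S_t\subseteq\mathcal D^N$.
The set $\mathcal S_t$ encodes the budget and range constraints, whose form plays no role here.
The revenue is $\sum_j v_jn_j(a_j)$, where $v_j\ge0$ is the value per click and $n_j$ is the expected number of clicks.
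We write both click models as:
\begin{equation}\label{eq:clicks}
n_j(a)=\min_{1\le i\le d}c_i(a)f_{j,i}(a),\qquad c_1(x,y):=1,\quad c_2(x,y):=y.
\end{equation}
In the unfactorized model, $d=1$ and $f_{j,1}=n_j$.
In the factorized model, $d=2$, and $f_{j,1}=n_j^{\mathsf{sat}}$ and $f_{j,2}=e_j^{\mathsf{sat}}$ are the maximum number of clicks and the clicks per unit of budget, which depend only on the bid.
By \emph{input} we mean an arm if $d=1$ and a bid if $d=2$.
We set $\bar c_1:=1$ and $\bar c_2:=y_{\max}:=\max Y$.

\subsection{Learning Problem Formulation}

Each $f_{j,i}$ is drawn from a GP with known mean and kernel, whose variance is $\sigma_i^2\in(0,1]$ at every input.
Each $v_j$ has prior $\mathcal N(0,\psi_j^2)$.
After pulling $S_t=(a_{1,t},\dots,a_{N,t})$, the learner observes every $f_{j,i}(a_{j,t})$ and every $v_j$, with centered Gaussian noise of variance $\lambda_i>0$ and $\xi>0$, respectively.
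All the unknowns and noise terms are independent.
Since values per click are nonnegative, all our probabilities are conditional on $v_1,\dots,v_N\ge0$.\footnote{The analysis in~\cite{nuara} uses $v_j\ge0$ and $n_j\ge0$ when it multiplies upper bounds. A conditional failure probability of $\delta$ implies that, under the unconditioned prior, the probability of a failure with nonnegative values is at most $\delta$. We need $n_j\ge0$ only for the comparison with~\cite{nuara}.}

We denote by $\mu_{j,i,t}(a)$ and $\sigma^2_{j,i,t}(a)$ the posterior mean and variance of $f_{j,i}(a)$ computed from the days before $t$.
For $v_j$, the learner applies the usual Gaussian update to $\mathcal N(0,\psi_j^2)$, obtaining a mean $\nu_{j,t}$ and the variance:
\begin{equation}\label{eq:psi}
\psi_{j,t}^2=\frac{\xi}{\xi/\psi_j^2+t-1}.
\end{equation}

Let $\reg_t\ge0$ be the best revenue in $\mathcal S_t$ minus the revenue of $S_t$, and let $R_T:=\sum_{t=1}^T\reg_t$.
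The \emph{pseudo-regret} $\mathcal R_T$ is the average of $R_T$ over the random draws of the policy, given the unknowns and the noise.
For a deterministic policy, $\mathcal R_T=R_T$.

\subsection{The \alg{} Algorithms}

On day $t$, \alg{} produces estimates $\hat f_{j,i,t}$ and $\hat v_{j,t}$, and computes $\hat n_{j,t}$ from the former by Equation~\eqref{eq:clicks}.
It then pulls a superarm maximizing $\sum_j\hat v_{j,t}\hat n_{j,t}(a_j)$ over $\mathcal S_t$, breaking ties by a fixed rule.
\begin{itemize}
\item Given $\delta\in(0,1)$, \textsf{UCB} uses $\hat f_{j,i,t}:=\mu_{j,i,t}+\sqrt{b_t}\,\sigma_{j,i,t}$ and $\hat v_{j,t}:=\nu_{j,t}+\sqrt{b'_t}\,\psi_{j,t}$, with the parameters of~\cite{nuara}:\footnote{The statement of Theorem~1 in~\cite{nuara} has the variance of $v_j$ in place of its standard deviation. We follow the description of the algorithm and the proof given there.}
\[
b'_t:=2\log\frac{(d+1)\pi^2Nt^2}{6\delta},\qquad b_t:=b'_t+2\log M.
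\]
\item \textsf{TS} draws $\hat f_{j,i,t}(a)\sim\mathcal N(\mu_{j,i,t}(a),\sigma^2_{j,i,t}(a))$ and $\hat v_{j,t}\sim\mathcal N(\nu_{j,t},\psi_{j,t}^2)$, with fresh, independent randomness for each function and each value.
The draw is \emph{joint} if $\hat f_{j,i,t}$ is a sample of the posterior GP, and \emph{pointwise} if its values at distinct inputs are independent.
\end{itemize}

\section{Regret Analysis}\label{sec:analysis}

\begin{defi}[Maximum Information Gain~\cite{srinivas}]
For a GP $f$ with kernel $k$ and noise variance $\lambda$:
\[
\gamma_T(f):=\max_{a_1,\dots,a_T}\tfrac12\log\det\big(I+\lambda^{-1}[k(a_h,a_l)]_{h,l\le T}\big).
\]
\end{defi}

Our bounds involve $v_{\max}:=\max_jv_j$, $\bar\sigma:=\max_{i\le d}\bar c_i\sigma_i$, the range of the clicks $\omega:=\max_{j,a,a'}\big(n_j(a)-n_j(a')\big)$, and:
\[
\Gamma_T:=\sum_{j=1}^N\sum_{i=1}^d\frac{\bar c_i^2\,\gamma_T(f_{j,i})}{\log(1+1/\lambda_i)},\qquad
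H_T:=\xi\sum_{j=1}^N\log\Big(\frac{\xi}{\psi_j^2}+T\Big).
\]
We write $u_+:=\max\{u,0\}$ and $\|W\|_2:=(\E W^2)^{1/2}$.

\subsection{Upper Confidence Bounds}

\begin{restatable}{thm}{thmucb}\label{thm:ucb}
In both click models, with probability at least $1-\delta$, \alg{}-\textsf{UCB} satisfies:
\begin{multline*}
\mathcal R_T\le\sqrt{4(d+1)TN\Big[b_Tv_{\max}^2\Gamma_T+b'_T\big(\omega+2\sqrt{b_T}\,\bar\sigma\big)^2H_T\Big]}\\
+4Nv_{\max}\big(\omega-\sqrt{b_T}\,\bar\sigma\big)_+.
\end{multline*}
On the same event, the last term is zero whenever the prior means are zero and the functions $n_j$ are nonnegative.
\end{restatable}

Let $n_{\max}$ and $n^{\mathsf{sat}}_{\max}$ be the largest values of the $n_j$ and of the $n_j^{\mathsf{sat}}$.
In our notation, the squares of the bounds in Theorems~1 and~3 of~\cite{nuara} are:
\begin{gather*}
8TN\Big[b_Tv_{\max}^2\Gamma_T+b_T\big(n_{\max}+2\sqrt{b'_T}\,\sigma_1\big)^2H_T\Big],\\
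12TN\Big[b_Tv_{\max}^2\Gamma_T+b'_T\big(n^{\mathsf{sat}}_{\max}+2\sqrt{b_T}\,(\sigma_1+y_{\max}\sigma_2)\big)^2H_T\Big].
\end{gather*}
For nonnegative clicks, the square root in Theorem~\ref{thm:ucb} is at most the original bound, because $\omega\le n_{\max}$, $b'_T\le b_T$, and, if $d=2$, $n_{\max}\le n^{\mathsf{sat}}_{\max}$.
Under the zero-mean prior, we therefore recover both theorems as stated.
Under a general prior, some additional term is unavoidable.

\begin{restatable}{prop}{propucb}\label{prop:ucb}
If arbitrary prior means are allowed, the explicit bounds in Theorems~1 and~3 of~\cite{nuara} can fail with probability larger than $\delta$.
\end{restatable}

\subsection{Thompson Sampling}

\begin{restatable}{thm}{thmts}\label{thm:ts}
Let $\beta:=4\log(3eNMT)$ and:
\[
B_T:=\|v_{\max}\|_2\sqrt{2\beta TN\Gamma_T}+\big(\sqrt\beta\,\|\omega\|_2+\beta\bar\sigma\big)\sum_{j=1}^N\big(\psi_j+2\sqrt{\xi T}\big).
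\]
In both click models, \alg{}-\textsf{TS} satisfies $\E R_T\le KB_T$, where $K=1$ for joint draws and $K=1+(1-1/e)^{-N}$ for pointwise draws.
Hence, for every $\delta\in(0,1)$, with probability at least $1-\delta$:
\[
\mathcal R_T\le\frac{KB_T}{\delta}=\frac K\delta\;\tilde O\Bigg(\sqrt{TN\sum_{j=1}^N\sum_{i=1}^d\gamma_T(f_{j,i})}\Bigg).
\]
\end{restatable}

Here, $\tilde O$ hides logarithmic factors in $N$, $M$, and $T$, and constants depending on $y_{\max}$, the noise variances, and the size of the prior means and variances.
For joint draws and fixed $\delta$, this is the order stated in Theorems~2 and~4 of~\cite{nuara}.
Those theorems also give explicit bounds, which are at most $\sqrt T$ times a polynomial in $\log(T/\delta)$, the information gains, $v_{\max}$, and $n_{\max}$ or $n^{\mathsf{sat}}_{\max}$.
The following adaptation of~\cite[Theorem~3.1]{takeno} refutes them.

\begin{restatable}{prop}{propts}\label{prop:ts}
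For each click model and each kind of draw, there are a constant $c>0$ and a problem with one campaign, two arms, zero prior means, a squared exponential kernel, and unit noise variances such that the following holds.
For every $T\ge2$, with probability at least $T^{-c}$, all the unknown values are positive and $O(\sqrt{\log T})$, and \alg{}-\textsf{TS} has $\mathcal R_T\ge T$.
\end{restatable}

Indeed, in this problem $\gamma_T\le\log(1+T)$, since the Gram matrix has rank at most $2$ and trace $T$.
With $\delta=T^{-c}/2$, the explicit bounds are $o(T)$ on the event above, whose probability exceeds $\delta$.

\section{Conclusions and Future Works}\label{sec:conclusions}

Once the estimated values per click are taken as weights, the four \alg{} algorithms share one short analysis.
We leave open the best power of $1/\delta$ in Theorem~\ref{thm:ts}; for a single GP, the exponent $1/2$ is obtained in~\cite{takeno}.
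We also leave open whether pointwise draws really require a constant exponential in $N$.

\begin{thebibliography}{99}
\bibitem{nuara} A.~Nuara, F.~Trov\`o, N.~Gatti, M.~Restelli, Online joint bid/daily budget optimization of Internet advertising campaigns, arXiv:2003.01452, 2020. Journal version: Artificial Intelligence 305 (2022).
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, M.~Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, ICML, 2010.
\bibitem{accabi} G.~M.~Accabi, F.~Trov\`o, A.~Nuara, N.~Gatti, M.~Restelli, When Gaussian processes meet combinatorial bandits: GCB, European Workshop on Reinforcement Learning, 2018.
\bibitem{chen} W.~Chen, Y.~Wang, Y.~Yuan, Combinatorial multi-armed bandit: general framework and applications, ICML, 2013.
\bibitem{russo} D.~Russo, B.~Van Roy, Learning to optimize via posterior sampling, Mathematics of Operations Research 39 (2014).
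\bibitem{osband} I.~Osband, D.~Russo, B.~Van Roy, (More) efficient reinforcement learning via posterior sampling, NIPS, 2013.
\bibitem{castiglioni} M.~Castiglioni, A.~Nuara, G.~Romano, G.~Spadaro, F.~Trov\`o, N.~Gatti, Safe online bid optimization with return on investment and budget constraints, arXiv:2201.07139.
\bibitem{gangopadhyay} B.~Gangopadhyay, Z.~Wang, A.~S.~Chiappa, S.~Takamatsu, Adaptive budget optimization for multichannel advertising using combinatorial bandits, arXiv:2502.02920, 2025.
\bibitem{sandberg} J.~Sandberg, N.~{\AA}kerblom, M.~Haghir Chehreghani, Bayesian analysis of combinatorial Gaussian process bandits, ICLR, 2025.
\bibitem{nika} A.~Nika, S.~Elahi, C.~Tekin, Contextual combinatorial bandits with changing action sets via Gaussian processes, Transactions on Machine Learning Research, 2025.
\bibitem{wang} K.~Wang, B.~Wilder, S.~Suen, B.~Dilkina, M.~Tambe, Harnessing heterogeneity: learning from decomposed feedback in Bayesian modeling, arXiv:2107.03003, 2021.
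\bibitem{takeno} S.~Takeno, S.~Iwazaki, On regret bounds of Thompson sampling for Bayesian optimization, arXiv:2603.09276, 2026.
\bibitem{agrawal} S.~Agrawal, Y.~Ding, A.~Saberi, Y.~Ye, Price of correlations in stochastic optimization, Operations Research 60 (2012).
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

For functions $g=(g_1,\dots,g_N)$ on $\mathcal D$, let $V_t(g):=\max_{\mathcal S_t}\sum_j\hat v_{j,t}\,g_j(a_j)$ be the optimal revenue under the estimated values per click.
The estimation errors on day $t$ are:
\[
\epsilon_{j,t}:=\max_i\bar c_i\,\big|\hat f_{j,i,t}(a_{j,t})-f_{j,i}(a_{j,t})\big|,\qquad
\epsilon'_{j,t}:=|\hat v_{j,t}-v_j|.
\]

\begin{lem}\label{lem:day}
For any estimates, $\reg_t\le D_t+L_t$, where:
\[
D_t:=V_t(n)-V_t(\hat n_t),\qquad
L_t:=\sum_{j=1}^N\big[v_{\max}\,\epsilon_{j,t}+(\omega+\epsilon_{j,t})\,\epsilon'_{j,t}\big].
\]
\end{lem}

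\begin{proof}
Let $(a_1^*,\dots,a_N^*)$ be optimal on day $t$.
We replace $v_j$ by $\hat v_{j,t}$ in the regret, and then use that $S_t$ attains $V_t(\hat n_t)$:
\begin{align*}
\reg_t-\omega\sum_j\epsilon'_{j,t}
&\le\sum_j\hat v_{j,t}\big(n_j(a_j^*)-n_j(a_{j,t})\big)\\
&\le D_t+\sum_j\hat v_{j,t}\big(\hat n_{j,t}(a_{j,t})-n_j(a_{j,t})\big).
\end{align*}
Since $|\min_iu_i-\min_iu'_i|\le\max_i|u_i-u'_i|$, the $j$-th term of the last sum is at most $(v_{\max}+\epsilon'_{j,t})\,\epsilon_{j,t}$ in absolute value.
\end{proof}

The next lemma is the determinant argument of~\cite{srinivas}.
Let $\rho_{j,t}:=\max_i\bar c_i\,\sigma_{j,i,t}(a_{j,t})$, and notice that $\rho_{j,t}\le\rho_{j,1}=\bar\sigma$.

\begin{lem}\label{lem:var}
For any sequence of superarms, $\sum_{t=1}^T\sum_{j=1}^N\rho_{j,t}^2\le2\Gamma_T$.
\end{lem}

\begin{proof}
Fix $j$ and $i$, let $\Phi$ be the Gram matrix of the pulled arms, and let $u_t:=\sigma^2_{j,i,t}(a_{j,t})\in[0,1]$.
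By the formula for the posterior variance, the successive pivots (Schur complements) of $\lambda_iI+\Phi$ are $\lambda_i+u_t$.
Thus, by the concavity of the logarithm:
\[
\log\Big(1+\frac1{\lambda_i}\Big)\sum_tu_t\le\sum_t\log\Big(1+\frac{u_t}{\lambda_i}\Big)=\log\det\Big(I+\frac{\Phi}{\lambda_i}\Big)\le2\gamma_T(f_{j,i}).
\]
It remains to bound the maximum in $\rho_{j,t}^2$ by the sum over $i$.
\end{proof}

We also use three elementary Gaussian facts.
Let $\mathcal H_t$ be generated by $v_1,\dots,v_N$ and by everything observed or drawn before day $t$.
\begin{itemize}
\item[(G1)] Given $\mathcal H_t$, the $f_{j,i}$ are independent and follow their GP posteriors.
This is Bayes' rule: the arms depend on these functions only through past observations, so the likelihood factorizes.
\item[(G2)] For fixed $t$, the variables $|v_j-\nu_{j,t}|/\psi_{j,t}$ are independent and distributed as $|\mathcal N(0,1)|$.
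This holds under the unconditioned prior.
Conditioning on the signs does not affect it, since these variables are unchanged when $v_j$ and its noise terms are negated.
\item[(G3)] If $z\sim\mathcal N(0,1)$, then $\Pb(z^2\ge b)\le\min\{1,\sqrt{2/(\pi b)}\}\,e^{-b/2}$.
Indeed, this probability equals $\sqrt{2/\pi}\,e^{-b/2}\int_0^\infty e^{-u\sqrt b-u^2/2}\,du$, and either term in the last exponent can be dropped.
\end{itemize}

\thmucb*

\begin{proof}
\emph{Step 1: one day.}
Let $\mathcal E$ be the event that $|f_{j,i}(a)-\mu_{j,i,t}(a)|<\sqrt{b_t}\,\sigma_{j,i,t}(a)$ and $|v_j-\nu_{j,t}|<\sqrt{b'_t}\,\psi_{j,t}$ for all $j,i,a,t$.
By (G1)--(G3):
\begin{equation}\label{eq:union}
\Pb(\mathcal E^c)\le\sum_{t\ge1}N\big(dMe^{-b_t/2}+e^{-b'_t/2}\big)=\sum_{t\ge1}\frac{6\delta}{\pi^2t^2}=\delta.
\end{equation}
Assume $\mathcal E$ and let $t\le T$.
Then $\hat v_{j,t}>0$ and $\hat n_{j,t}\ge n_j$, so $D_t\le0$.
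Moreover, $\epsilon_{j,t}\le2\sqrt{b_T}\,\rho_{j,t}$ and $\epsilon'_{j,t}\le2\sqrt{b'_T}\,\psi_{j,t}$.
Set:
\[
p_{j,t}:=\sqrt{b_T}\,v_{\max}\,\rho_{j,t},\qquad
q_{j,t}:=\sqrt{b'_T}\,\big(\omega+2\sqrt{b_T}\,\bar\sigma\big)\psi_{j,t},
\]
and $w_t^2:=\sum_j(p_{j,t}^2+2q_{j,t}^2)$.
Lemma~\ref{lem:day} and the Cauchy--Schwarz inequality give:
\[
\reg_t\le2\sum_j(p_{j,t}+q_{j,t})\le2\sqrt{3N/2}\;w_t=\sqrt{6N}\,w_t.
\]

\emph{Step 2: the sum over the days.}
Suppose that $\reg_t\le\sqrt{\kappa N}\,w_t$ for $5\le t\le T$, where $\kappa\ge4$.
Each of the first four days costs at most $Nv_{\max}\omega\le r+Nv_{\max}(\omega-\sqrt{b_T}\,\bar\sigma)_+$, where $r:=Nv_{\max}\sqrt{b_T}\,\bar\sigma$ satisfies $r^2=N\sum_jp_{j,1}^2$.
By the Cauchy--Schwarz inequality, $R_T$ minus the last term of the theorem is at most:
\[
\sqrt{T\Big(4r^2+\kappa N\sum_{t=5}^Tw_t^2\Big)}
\le\sqrt{\kappa TN\Big(\sum_{t=1}^T\sum_jp_{j,t}^2+2\sum_{t=5}^T\sum_jq_{j,t}^2\Big)}.
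\]
Equation~\eqref{eq:psi} and a comparison with $\int du/u$ give $\sum_{t=5}^T\sum_j\psi_{j,t}^2\le H_T$.
Together with Lemma~\ref{lem:var}, this yields the stated bound with $2\kappa$ in place of $4(d+1)$.
If the prior means are zero and $n_j\ge0$, the event $\mathcal E$ at $t=1$ gives $\omega\le\max_{j,a}f_{j,1}(a)\le\sqrt{b_T}\,\bar\sigma$, so the last term vanishes.

Step~1 provides $\kappa=6$.
This proves the theorem for $d=2$, and for $d=1$ with the constant $12$ in place of $8$.

\emph{Step 3: the constant $8$.}
Let $d=1$ and $T\ge5$; we need $\kappa=4$.
If $N=1$, then on $\mathcal E$ the pulled arm maximizes $\hat n_{1,t}\ge n_1$, so $\reg_t\le v_1\epsilon_{1,t}\le2w_t$.

Let $N\ge2$.
Then $b_t\ge b'_t\ge2\log(2\pi^2/3)>8/\pi$, so (G3) improves Equation~\eqref{eq:union} to $\Pb(\mathcal E^c)\le\delta/2$.
For a fixed day $t$, set:
\[
z_j:=\frac{|n_j(a_{j,t})-\mu_{j,1,t}(a_{j,t})|}{\rho_{j,t}},\qquad z'_j:=\frac{|v_j-\nu_{j,t}|}{\psi_{j,t}}.
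\]
Since $S_t$ and the $z'_j$ are $\mathcal H_t$-measurable, (G1) and (G2) show that $Q_t:=\sum_j\big(z_j^2+(z'_j)^2\big)$ is chi-square with $2N$ degrees of freedom.
Thus, $\E e^{5Q_t/12}=6^N$, and Markov's inequality gives:
\[
\Pb\big(Q_t>\tfrac35Nb'_T\big)\le\big(36e^{-b'_T/2}\big)^{N/2}=\Big(\frac{108\,\delta}{\pi^2NT^2}\Big)^{N/2}\le\frac{6\delta}{T^2}.
\]
Over $5\le t\le T$, these probabilities sum to at most $3\delta/8$, because $16(T-4)\le T^2$.
Hence, with probability at least $1-\delta$, both $\mathcal E$ and all the inequalities $Q_t\le\frac35Nb'_T$ hold.
Using $\epsilon_{j,t}\le(\sqrt{b_T}+z_j)\rho_{j,t}$, $\epsilon'_{j,t}\le(\sqrt{b'_T}+z'_j)\psi_{j,t}$, and $\omega+\epsilon_{j,t}\le\omega+2\sqrt{b_T}\,\bar\sigma$ in Lemma~\ref{lem:day}, we obtain:
\begin{align*}
\reg_t&\le\sum_j(p_{j,t}+q_{j,t})+\frac1{\sqrt{b'_T}}\sum_j(p_{j,t}z_j+q_{j,t}z'_j)\\
&\le\big(\sqrt{3/2}+\sqrt{3/5}\big)\sqrt N\,w_t\le2\sqrt N\,w_t,
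\end{align*}
since $(\sqrt{3/2}+\sqrt{3/5})^2=2.1+\sqrt{3.6}<4$.
\end{proof}

\thmts*

\begin{proof}
Let $Z$ be the largest of the ratios $|\hat f_{j,i,t}(a)-f_{j,i}(a)|/\sigma_{j,i,t}(a)$ and $|\hat v_{j,t}-v_j|/\psi_{j,t}$ with $t\le T$.
There are at most $3NMT$ of them.
By (G1), (G2), and the symmetry of the draws, each is distributed as $|\mathcal N(0,2)|$.
Thus, (G3) gives:
\begin{equation}\label{eq:max}
\E Z^2\le\int_0^\infty\min\{1,3NMTe^{-u/4}\}\,du=\beta.
\end{equation}
We have $\epsilon_{j,t}\le Z\rho_{j,t}\le Z\bar\sigma$ and $\epsilon'_{j,t}\le Z\psi_{j,t}$.
Lemma~\ref{lem:var} and Equation~\eqref{eq:psi} then give:
\[
\sum_{t=1}^TL_t\le Zv_{\max}\sqrt{2TN\Gamma_T}+(Z\omega+Z^2\bar\sigma)\sum_j\big(\psi_j+2\sqrt{\xi T}\big),
\]
and $\sum_t\E L_t\le B_T$ by the Cauchy--Schwarz inequality.
By Lemma~\ref{lem:day}, it suffices to prove $\E_tD_t\le(K-1)\E_tL_t$, where the subscript denotes conditioning on $\mathcal H_t$ and on $\hat v_{1,t},\dots,\hat v_{N,t}$.
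This conditioning fixes the function $V_t$ and preserves (G1).

\emph{Joint draws.}
Here, $n$ and $\hat n_t$ have the same conditional law, so $\E_tD_t=0$.

\emph{Pointwise draws.}
We use the simplest case of the correlation gap~\cite{agrawal}.
If the probabilities of some events sum to $p$, their union has probability at most $\min\{1,p\}$; if they are independent, it has probability at least $1-e^{-p}\ge(1-1/e)\min\{1,p\}$.
When the functions of all the campaigns but one are fixed, $\{V_t>u\}$ is a union over the inputs of that campaign, and each event in the union depends only on the GP values at its own input.
Replacing $n_j$ by $\hat n_{j,t}$ one campaign at a time, we obtain, for every $u$:
\begin{equation}\label{eq:gap}
\Pb_t\big(V_t(n)>u\big)\le(K-1)\,\Pb_t\big(V_t(\hat n_t)>u\big).
\end{equation}
Let $\bar n:=\E_tn=\E_t\hat n_t$.
Since $V_t$ is convex, $\E_tV_t(\hat n_t)\ge V_t(\bar n)$.
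Integrating Equation~\eqref{eq:gap} over $u\ge V_t(\bar n)$, we get:
\[
\E_tD_t\le\E_t\big(V_t(n)-V_t(\bar n)\big)_+\le(K-1)\,\E_t\big(V_t(\hat n_t)-V_t(\bar n)\big)_+.
\]
The last expectation is at most $\E_tL_t$.
Indeed, $n$ is conditionally independent of the draws $\hat f_t$, which determine $S_t$, so the last sentence of the proof of Lemma~\ref{lem:day} gives:
\[
V_t(\hat n_t)-V_t(\bar n)\le\sum_j\hat v_{j,t}\big(\hat n_{j,t}(a_{j,t})-\bar n_j(a_{j,t})\big)\le\E_t\big[L_t\mid\hat f_t\big].
\]

In both cases, $\E\mathcal R_T=\E R_T\le KB_T$, and Markov's inequality applies because $\mathcal R_T\ge0$.
As for the order of $B_T$, the computation in Equation~\eqref{eq:max} shows that $\|v_{\max}\|_2$ and $\|\omega\|_2$ are $O(\sqrt\beta)$, since $\omega\le2\max_{j,i,a}\bar c_i|f_{j,i}(a)|$.
Furthermore, Lemma~\ref{lem:var} gives $N\bar\sigma^2\le2\Gamma_T$, so $N\sqrt T=O(\sqrt{TN\Gamma_T})$.
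\end{proof}

The two remaining proofs are counterexamples and are not used above.

\propucb*

\begin{proof}
Take $T=1$, $N=2$, one bid, $Y=\{0,1\}$, a total budget of $1$, a fixed kernel, and $\psi_j=\lambda_i=1$.
For $m\ge2$, let $\xi=m^{-2}$.
Let the prior mean be $m(1+y)$ if $d=1$, and $m$ for both GPs if $d=2$.
The first superarm is deterministic and leaves some campaign, say the second, without budget.

With a probability $p>0$ independent of $m$, we have $v_1\le1$, $2\le v_2\le3$, and every GP value within $1$ of its mean.
Then the clicks are nonnegative, and a unit of budget adds between $m-2$ and $m+2$ clicks to either campaign.
Hence, $R_1\ge2(m-2)-(m+2)=m-6$.
For fixed $\delta<p$, the original bounds stay bounded on this event as $m\to\infty$, since the clicks are $O(m)$ and $H_1=O(m^{-2})$.
\end{proof}

\propts*

\begin{proof}
Take $N=1$, $X=\{x_1,x_2\}$, $Y=\{1\}$, and $\sigma_i=\lambda_i=\psi_1=\xi=1$, with both arms feasible.
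As in~\cite{takeno}, choose the length scale so that $k(x_1,x_2)=1/2$.
The first pull is independent of the unknowns and the noise, and we label the bids so that it is $x_1$ with probability at least $1/2$.

Let $u:=\sqrt{2\log(20T)}$, and let $A$ be the event that:
\begin{itemize}
\item $v_1$ and all the $f_{1,i}(x_1)$ lie in $[12u,12u+1]$, and all the $f_{1,i}(x_2)$ lie in $[12u+2,12u+3]$;
\item for each of the $d+1$ noise sequences and each $h\le T$, the sum of the first $h$ terms is at least $-(h+1)u$.
\end{itemize}
The first condition has probability $e^{-O(u^2)}$, as it places a fixed nondegenerate Gaussian vector in a unit box at distance $O(u)$ from the origin.
The second is independent of it and fails with probability at most $3Te^{-u^2/2}=3/20$.
Thus, $\Pb(A)\ge T^{-c}$ for some constant $c$.

Fix the unknowns and the noise in $A$.
The policy makes at most $5T$ scalar draws, so, with probability at least $3/4$, each is within $u$ standard deviations of its mean.
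With probability at least $1/4$, this happens and the first pull is $x_1$.
In that case, every pull is $x_1$.
Indeed, after $h\ge1$ pulls of $x_1$ alone, the posterior means of $v_1$ and of each $f_{1,i}(x_1)$ are at least $12uh/(h+1)-u\ge5u$.
If the mean of $f_{1,i}(x_1)$ is $\mu$, that of $f_{1,i}(x_2)$ is $\mu/2$, and all the standard deviations are at most $1$.
Hence, $\hat v_{1,h+1}>0$ and, for every $i$:
\[
\hat f_{1,i,h+1}(x_1)\ge\mu-u>\mu/2+u\ge\hat f_{1,i,h+1}(x_2),
\]
so $x_1$ is pulled again.
Each pull of $x_1$ costs at least $12u$, and therefore $\mathcal R_T\ge3uT\ge T$ on $A$.
\end{proof}

\end{document}
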